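# The (1,λ)-Evolution Strategy on Norms: Tight Convergence Rates for the Maximum Norm under Arbitrary Step-Size Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Auger and Hansen showed that the $(1,\lambda)$-Evolution Strategy with isotropic Gaussian mutations is fastest on the Euclidean norm, and they remarked that their theory extends to Mahalanobis norms. We determine how far it extends to other norms. In dimension $d\ge3$ and for $2\le\lambda\le e^d$, the best convergence rate of any step-size rule on the maximum norm is of order $(\ln\lambda/d)^2$, both in mean and almost surely. This is the square of the order on the sphere. For fixed $\lambda\ge 2$, no fixed covariance matrix raises this rate above $O(\ln d/d^2)$. Conversely, we prove the classical progress rate formula, as a finite-dimensional inequality, for every norm. It gives the rate $\Omega(1/d^2)$ on every norm with a suitable fixed covariance matrix. Hence, for fixed $\lambda$ and the best fixed covariance matrix, the maximum norm is the hardest norm up to a factor $O(\ln d)$.

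**Keywords:** Evolution Strategy, progress rate, convergence rate, lower bound, maximum norm

## 1. INTRODUCTION

Progress rate theory predicts that an Evolution Strategy (ES) with a well-chosen step-size needs of the order of $d$ generations to halve its distance to the optimum of the sphere function [5]. Auger and Hansen [2] made this precise in finite dimensions. They distinguished convergence in mean from almost sure convergence and proved that no fitness function and no step-size rule give a larger log-progress than the scale-invariant $(1,\lambda)$-ES on the sphere. Their closing remark extends the theory to ellipsoids by a change of metric. We ask what remains when the fitness is an arbitrary norm.

We write $|\cdot|$ for the Euclidean norm and minimize a norm $\|\cdot\|$ on $\mathbb R^d$, or any strictly increasing function of it. Throughout, $d\ge3$ and $X_0\neq0$ is given. For $\lambda\ge2$ the $(1,\lambda)$-ES is

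$$X_{n+1}=\arg\min\big\{\|y\| : y=X_n+\sigma_nN_n^i,\ 1\le i\le\lambda\big\},\tag{1}$$

where the $N_n^i$ are independent standard Gaussian vectors. In the $(1+\lambda)$-ES, with $\lambda\ge1$, the parent $X_n$ also competes. As in [2], a *step-size rule* may choose $\sigma_n>0$ from the entire past, knowing the function and its optimum. Mutations with a fixed positive definite covariance matrix $\Sigma$ amount to running Eq. 1 on the norm $\|\Sigma^{1/2}\cdot\|$.

We consider two optimal rates:

1. $R_{\rm mean}$ is the supremum of all $\rho$ for which some rule gives $\limsup_n\frac1n\ln\mathbb E\|X_n\|\le-\rho$.
2. $R_{\rm as}$ is the supremum of all $\rho$ for which some rule gives $\limsup_n\frac1n\ln\|X_n\|\le-\rho$ almost surely.

Markov's inequality and the Borel–Cantelli lemma give $R_{\rm mean}\le R_{\rm as}$. We set $L=1+\ln\lambda$, and $c,C$ denote positive absolute constants that may change from line to line. For $2\le\lambda\le e^d$, both rates of the $(1,\lambda)$-ES are of order $L/d$ on the sphere. We prove that on the maximum norm, in the same range,

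$$c\,(L/d)^2\le R_{\rm mean}\le R_{\rm as}\le C\,(L/d)^2 .\tag{2}$$

The upper bound also holds for the $(1+\lambda)$-ES. For the $(1,\lambda)$-ES with fixed $\lambda$, we further show that a fixed covariance matrix gains at most a factor $O(\ln d)$. With a suitable one, every norm is solved at a rate $\Omega(1/d^2)$.

The known general lower bounds on the running time are linear in $d$ [2, 7, 17]. Jägersküpper [6] proved slower convergence of the $(1+1)$-ES with the one-fifth rule on certain ill-conditioned quadratics, but a linear change of variables removes that slowdown. Explicit convergence rates are known for the $(1+1)$-ES on convex quadratics [12] and on smooth strongly convex functions [13]. Linear convergence is known on wider classes [1]. To our knowledge, there was neither a polynomial rate valid for all norms nor a superlinear lower bound on a norm that holds for every step-size rule and every fixed covariance matrix.

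The exponent two has analogues elsewhere. Neal, Roberts and Yuen [14] found the step-size $1/d$ and the time scale $d^2$ for the random walk Metropolis algorithm on a cube. The picture of many random walks of which only the extreme one is pushed is that of the Atlas model [4]. Neither work concerns adaptively chosen step-sizes.

Section 2 explains the exponent on a simplified process. Section 3 proves a progress formula for all norms. Section 4 proves Eq. 2, and Section 5 treats covariance matrices. Sections 6 and 7 discuss the scope of the results and conclude.

## 2. AN INTRODUCTORY EXAMPLE

We first record two tools. For each process in this paper, $X'$ denotes the successor of the state $x$ under the step-size $\sigma$, and $N$ is a standard Gaussian vector.

**LEMMA 1.**

1. *Let $V$ be a nonzero seminorm and $s>0$, with $V(X_n)>0$ almost surely for $n\ge1$. If $\mathbb E\,V(X')^{-s}\le e^{s\rho}V(x)^{-s}$ for all $\sigma$ and all $x$ with $V(x)>0$, then $R_{\rm as}\le\rho$.*
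2. *Let $W$ lie between two positive multiples of $|\cdot|^2$. If some rule gives $\mathbb E\,W(X')\le(1-2\rho)W(x)$ for all $x\ne0$, then $R_{\rm mean}\ge\rho$.*

PROOF: In the first case $e^{-s\rho n}V(X_n)^{-s}$ is a positive supermartingale, hence almost surely bounded, and $V$ is at most a multiple of $\|\cdot\|$. In the second case $\mathbb E|X_n|^2=O(e^{-2\rho n})$. □

The next bound is familiar from shrinkage estimation.

**LEMMA 2.** *Let $Y=x+\sigma N$ in $\mathbb R^b$ with $b\ge5$, and let $r^2=|x|^2+(b-4)\sigma^2$. Then $\mathbb E|Y|^{-2}\le r^{-2}$. In particular $\mathbb E|Y|^{-1}\le1/r$ and $\mathbb E|Y|\ge r$.*

PROOF: Put $\xi=|x|^2/\sigma^2$ and $g(j)=1/(b-4+2j)$. The variable $|Y|^2/\sigma^2$ is chi-squared with $b+2J$ degrees of freedom, where $J$ is Poisson with mean $\xi/2$. Thus $\sigma^2\mathbb E|Y|^{-2}=\mathbb Eg(J+1)$. The identity $\mathbb E[2Jg(J)]=\xi\,\mathbb Eg(J+1)$ gives
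$$1=(b-4)\mathbb Eg(J)+\xi\,\mathbb Eg(J+1)\ge(b-4+\xi)\,\mathbb Eg(J+1).$$
The other two bounds follow from Jensen's inequality. □

We also use two consequences of the Cauchy–Schwarz inequality. For $\alpha\ge0$, $0\le\beta\le1$ and positive $y_B,r_B$,

$$\sqrt{\alpha^2+\sigma^2}\ge(1-\beta^2)\alpha+\beta\sigma,\qquad \frac1{\sum_By_B}\le\frac{\sum_Br_B^2/y_B}{(\sum_Br_B)^2}.\tag{3}$$

***A random walk with a limited push.*** Replace selection by a vector $v_n$ that is chosen, like $\sigma_n$, from the past:
$$X_{n+1}=X_n+\sigma_n(v_n+N_n).$$
Selection on the sphere resembles the constraint $|v_n|\le1$. The choice $v=-x/|x|$ and $\sigma=|x|/(d+1)$ then multiplies $|x|^2$ by $1-1/(d+1)$ in expectation. Selection on the maximum norm acts mainly on the few largest coordinates, which suggests the constraint $\|v_n\|_1\le1$.

Choose $q=\lfloor d/5\rfloor$ disjoint blocks $B$ of five coordinates and define
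$$V_0(x)=\sum_B|x_B|\le\|x\|_1 .\tag{4}$$

**PROPOSITION 1.** *For $d\ge10$ and under the constraint $\|v_n\|_1\le1$,*
$$\frac1{2d(d+1)}\le R_{\rm mean}\le R_{\rm as}\le\frac2{q^2}.$$

PROOF: Push the coordinate of largest modulus towards zero and take $\sigma=\|x\|_\infty/(d+1)$. Then $\mathbb E|X'|^2=|x|^2-\|x\|_\infty^2/(d+1)$, which gives the lower bound.

For arbitrary $v$ and $\sigma$, let $r_B^2=|(x+\sigma v)_B|^2+\sigma^2$. Lemma 2 and Eq. 3 give $\mathbb E[1/V_0(X')]\le1/\sum_Br_B$. With $\beta=1/q$,
$$\sum_Br_B\ge(1-q^{-2})V_0(x+\sigma v)+\sigma\ge(1-q^{-2})V_0(x).$$
Lemma 1 completes the proof. □

Real selection depends on the mutation, and its $\ell_1$-size depends on the state. Sections 4 and 5 deal with these two difficulties.

## 3. PROGRESS ON AN ARBITRARY NORM

### 3.1 The selected offspring

Fix $x\ne0$ and $\sigma>0$, and let $Y=x+\sigma N$. For $t>0$ define
$$F(t)=\mathbb P(\|Y\|\le t),\qquad \ell(t)=-\ln F(t),$$
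and let $Q_t$ be the law of $Y$ conditioned on $\|Y\|\le t$. Conditioning on the next best fitness value is a standard device, used for instance in [11]. We need the following form.

**LEMMA 3.** *For both selection schemes there is a measure $\nu$ on $(0,\infty)$ of total mass $|\nu|\le1$ such that*
$$\operatorname{law}(X')=\int Q_t\,\nu(dt)+(1-|\nu|)\,\delta_x,\qquad\int e^{\ell(t)}\nu(dt)=\lambda.\tag{5}$$
*For the $(1,\lambda)$-ES, $\nu$ is the law of the second smallest offspring norm $T$, and*
$$L/4\le\mathbb E\,\ell(T)=\sum_{j=2}^\lambda\frac1j\le\ln\lambda .$$

PROOF: An accepted offspring has density $w(\|y\|)$ with respect to the law of $Y$. Here $w(t)=\lambda(1-F(t))^{\lambda-1}$, multiplied by $\mathbf 1\{t<\|x\|\}$ under plus selection. The function $w$ decreases from $\lambda$ to $0$, so Eq. 5 holds with $\nu(dt)=-F(t)\,dw(t)$.

Under comma selection $\nu$ has density $\lambda(\lambda-1)F(1-F)^{\lambda-2}F'$, which is the density of $T$. Finally, $\ell(T)$ is distributed as the second largest of $\lambda$ independent standard exponential variables. □

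We will also need a universal bound of the kind given in [2, 7, 17].

**PROPOSITION 2.** *For every norm and both selection schemes, $R_{\rm as}\le\ln(\lambda+1)/(d-2)\le3L/d$.*

PROOF: The law of $X'$ is at most $\delta_x+\lambda\operatorname{law}(Y)$, and $|y|^{2-d}$ is superharmonic. Hence $\mathbb E|X'|^{2-d}\le(\lambda+1)|x|^{2-d}$, and Lemma 1 applies. □

### 3.2 A progress formula

As in the analysis of subgradient methods, we follow the squared Euclidean distance. Its expected change can be computed exactly.

**PROPOSITION 3.** *For the $(1,\lambda)$-ES on any norm,*
$$\mathbb E|X'|^2=|x|^2+2d\sigma^2-\mathbb E|X'-x|^2-2\sigma^2\,\mathbb E\,\frac{TF'(T)}{F(T)} .\tag{6}$$

PROOF: Let $p$ be the density of $Y$. Differentiating $F(t)=t^d\int_{\|v\|\le1}p(tv)\,dv$ gives
$$\frac{tF'(t)}{F(t)}=d-\sigma^{-2}\int\langle y,y-x\rangle\,Q_t(dy).$$
Insert $2\langle y,y-x\rangle=|y|^2-|x|^2+|y-x|^2$ and integrate with respect to $\nu$. □

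Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The progress coefficient $c_{1,\lambda}$ is the expected maximum of $\lambda$ independent standard normal variables. It is of order $\sqrt L$ for $\lambda\ge2$.

**THEOREM 1.** *Let $\lambda\ge2$, suppose that $\|y\|\le|y|\le\kappa\|y\|$ for all $y$, and put $D=d+2\sqrt{d\ln\lambda}+4\ln\lambda$. The $(1,\lambda)$-ES satisfies, for all $x\neq0$ and $\sigma>0$,*
$$\mathbb E|X'|^2\le|x|^2-2c_{1,\lambda}\,\sigma\|x\|+D\sigma^2.\tag{7}$$
*The scale-invariant rule $\sigma_n=c_{1,\lambda}\|X_n\|/D$ therefore gives*
$$R_{\rm mean}\ge\frac{c_{1,\lambda}^2}{2\kappa^2D}.$$

PROOF: The norm $\|x+\sigma N\|$ is a $\sigma$-Lipschitz function of $N$. By the Gaussian isoperimetric inequality [10], $\Phi^{-1}\circ F$ has slope at least $1/\sigma$. With $Z=\Phi^{-1}(F(T))$ and $M=\phi(Z)/\Phi(Z)$, this gives
$$\sigma F'(T)/F(T)\ge M .$$

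The ball of radius $\|x\|$ lies in a half-space whose boundary contains $x$, so $F(\|x\|)\le1/2$. The slope bound then gives $T\ge\|x\|-\sigma Z_-$, where $Z_-=\max(-Z,0)$.

The variable $Z$ is distributed as the second smallest of $\lambda$ standard normal variables, and $-M$ is the mean of a standard normal variable conditioned to lie below $Z$. Therefore $\mathbb EM=c_{1,\lambda}$ and $Z_-\le M$. Conditioning on an event of probability $e^{-\ell}$ moves a standard normal mean by at most $\sqrt{2\ell}$, so $M\le\sqrt{2\ell(T)}$. It follows that
$$\sigma\,\mathbb E\,\frac{TF'(T)}{F(T)}\ge\mathbb E[TM]\ge c_{1,\lambda}\|x\|-2\sigma\ln\lambda .$$

Finally, $\mathbb E\exp(s(d-|N|^2))\le\exp(ds^2)$ for $s\ge0$. The usual bound on an expected maximum gives
$$\mathbb E|X'-x|^2\ge\sigma^2\,\mathbb E\min_i|N^i|^2\ge\sigma^2\big(d-2\sqrt{d\ln\lambda}\big).$$
Substituting both estimates in Eq. 6 proves Eq. 7. The stated rule gives $\mathbb E|X'|^2\le|x|^2-c_{1,\lambda}^2\|x\|^2/D$, and Lemma 1 applies. □

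With $\sigma=\sigma^*\|x\|/d$, Eq. 7 and Jensen's inequality bound the two progress rates of [2], measured in Euclidean distance:
$$\varphi^*_{\ln}\ge\varphi^*\ge\frac{\|x\|^2}{|x|^2}\Big(c_{1,\lambda}\sigma^*-\frac Dd\,\frac{\sigma^{*2}}2\Big).$$
On the sphere the right-hand side tends to the classical parabola as $d\to\infty$ with $\lambda$ fixed. Theorem 1 and Proposition 2 also confirm that both optimal rates on the sphere are of order $L/d$ for $2\le\lambda\le e^d$.

## 4. THE MAXIMUM NORM

In this section $\|\cdot\|=\|\cdot\|_\infty$. Then $Q_t$ is a product measure, and
$$F(t)=\prod_ip_i(t),\qquad p_i(t)=\mathbb P(|Y_i|\le t),\qquad\ell(t)=\sum_iu_i,\qquad u_i=-\ln p_i(t).$$

### 4.1 A scale-invariant rule

Theorem 1 with $\kappa=\sqrt d$ gives a rate of order $L/d^2$. A larger step-size and a second term in the potential gain another factor $L$.

**PROPOSITION 4.** *Let $2\le\lambda\le e^d$ and $A=\frac18\sum_{j=2}^\lambda1/j$. The $(1,\lambda)$-ES with $\sigma_n=A\|X_n\|_\infty/(4d)$ converges in mean at a rate of at least $A^2/(32d^2)$.*

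PROOF: By scaling, assume $\|x\|_\infty=1$, so that $\sigma=A/(4d)\le1/2$. Write $t=1+\sigma a$ and $a_+=\max(a,0)$, and define the nondecreasing function
$$h(t)=t\,(1+a_+)\,\mathbf 1\{a\ge-1\}.$$

Let $a\ge-1$ and $a_i=(t-|x_i|)/\sigma\ge a$. We have $\sigma p_i'\ge\phi(a_i)$ and $u_i\le(1-p_i)/p_i\le2\Phi(-a_i)/p_i$. The normal hazard rate $\phi(s)/\Phi(-s)$ is increasing and is at least $(1+s_+)/4$ for $s\ge-1$. Hence $\sigma p_i'/p_i\ge u_i(1+a_+)/8$. Summing over $i$ gives
$$\sigma\,tF'(t)/F(t)\ge\ell(t)h(t)/8 ,$$
which holds trivially for $a<-1$ as well.

Let $S=\|X'\|_\infty$. Comparing the densities of $T$ and $S$ shows that
$$\mathbb E[\ell(T)h(T)]=\mathbb E[\omega(S)h(S)],\qquad\omega=(\lambda-1)\frac{F\ln(1/F)}{1-F}.$$
The function $\omega$ is increasing, and $\mathbb E\,\omega(S)=\mathbb E\,\ell(T)=8A$. By Chebyshev's association inequality, $\mathbb E[\ell(T)h(T)]\ge8A\,\mathbb Eh(S)$. Eq. 6 now gives
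$$\mathbb E|X'|^2\le|x|^2+2d\sigma^2-2\sigma A\,\mathbb Eh(S).\tag{8}$$

On the other hand,
$$t^2\le1-\sigma+2\sigma h(t)\qquad\text{for all }t>0.\tag{9}$$
If $a<-1$, this follows from $t<1-\sigma$. If $a\ge-1$, then $t\ge1/2$ and $t^2\le1+2\sigma a_+t$, which again gives Eq. 9.

Put $W(y)=|y|^2+A\|y\|_\infty^2$, and add $A$ times the expectation of Eq. 9 at $t=S$ to Eq. 8. The terms containing $h$ cancel:
$$\mathbb EW(X')\le W(x)+2d\sigma^2-A\sigma=W(x)-\frac{A^2}{8d}.$$
Since $W(x)\le2d$, Lemma 1 gives the claim. □

### 4.2 No rule is faster by more than a constant factor

Selection has a larger effect when many large coordinates lie close together. Mutation, however, disperses such a cluster. We add to $V_0$ a term that measures this dispersal.

Let $x_1^*\ge\dots\ge x_d^*$ be the ordered moduli of the coordinates of $x$. For $d\ge5$ define
$$G(x)=\sum_{i=1}^dg_ix_i^*,\qquad g_i=\min\{1,(L/i)^{1/4}\},\qquad V=V_0+G.$$
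Both $G$ and $V$ are norms, and
$$|x|/\sqrt d\le\|x\|_\infty\le V(x)\le2\|x\|_1\le2\sqrt d\,|x|.\tag{10}$$

Given $x$ and $\sigma$, let $k$ be the largest integer with
$$1\le k\le d/3\quad\text{and}\quad x_k^*-x_{3k}^*\le\sigma,$$
and let $k=0$ if there is none. Put $\Gamma=k^{3/4}L^{1/4}$ if $k\ge L$, and $\Gamma=0$ otherwise.

**LEMMA 4 (MUTATION).** *There is an absolute constant $c_1>0$ such that*
$$m:=\mathbb EV(Y)\ge\sum_B\sqrt{|x_B|^2+\sigma^2}+G(x)+c_1\sigma\Gamma .$$

PROOF: Lemma 2 bounds $\mathbb EV_0(Y)$, and convexity gives $\mathbb EG(Y)\ge G(x)$. It remains to improve the latter bound when $k\ge L$.

By symmetry, assume $x=x^*$. For every permutation $\pi$ we have $G(Y)\ge\sum_ig_{\pi(i)}Y_i$. For each $i$ with $k<i\le2k$, exchange $i$ and $i+k$ exactly when $Y_{i+k}>Y_i$. This gives
$$G(Y)\ge\sum_{i=1}^dg_iY_i+\sum_{i=k+1}^{2k}(g_i-g_{i+k})(Y_{i+k}-Y_i)_+ .$$
In the last sum, $g_i-g_{i+k}\ge(L/2k)^{1/4}\big(1-(2/3)^{1/4}\big)$. Moreover $x_i-x_{i+k}\le\sigma$, so $\mathbb E(Y_{i+k}-Y_i)_+\ge c\sigma$. Taking expectations proves the claim. □

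**LEMMA 5 (SELECTION).** *Let $t>0$ and $\ell=\ell(t)$. There is a coupling of $Y$ and $Y'\sim Q_t$ with*
$$\mathbb E\|Y-Y'\|_1\le C\sigma\big(\sqrt{(k+1)\ell}+\ell\big).$$

PROOF: Assume $\sigma=1$ and $x=x^*$. Talagrand's inequality [16] states that a law with relative entropy $u$ with respect to a Gaussian of unit variance can be coupled to it with mean square distance at most $2u$. Applied to each coordinate, it gives a coupling with $\mathbb E\|Y-Y'\|_1\le\sum_i\sqrt{2u_i}$.

Let $K=\max\{k+1,\lceil4\ell\rceil\}$. By Cauchy–Schwarz, the indices $i\le K$ contribute at most $\sqrt{2K\ell}$.

Suppose $K<d$ and put $a=t-x_K$. For $i\le K$ we have $u_i\ge1-p_i\ge\Phi(-a)$. Thus $\Phi(-a)\le\ell/K\le1/4$, and in particular $a>0$.

By the maximality of $k$, we have $x_{3^jK}\le x_K-j$ whenever $3^jK\le d$. For $3^jK<i\le\min\{d,3^{j+1}K\}$ it follows that
$$1-p_i\le2\Phi(-a-j)\le2e^{-j^2/2}\,\ell/K\le1/2 .$$
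Hence $u_i\le4e^{-j^2/2}\ell/K$. The indices $i>K$ therefore contribute at most
$$\sum_{j\ge0}2\cdot3^jK\sqrt{8\ell/K}\;e^{-j^2/4}\le C\sqrt{K\ell}.$$
The claim follows from $K\le k+1+4\ell$. □

Dispersal grows like $k^{3/4}$, whereas the effect of selection grows only like $k^{1/2}$. The next lemma uses this difference.

**LEMMA 6.** *There is an absolute constant $c_0\in(0,1/5)$ with the following property. If $\Lambda:=(L+\ell(t))^2/L\le c_0d$, then $Y'\sim Q_t$ satisfies*
$$\mathbb E\,\frac{V(x)}{V(Y')}\le1+C\,\frac{\Lambda^2}{d^2}.$$

PROOF: Write $\ell=\ell(t)$ and note that $\Lambda\ge1+\ell$, so $d>5$. For $z>0$,
$$\frac1z\le1+(1-z)+2(z-1)^2+\frac1z\mathbf 1\{z<1/2\}.\tag{11}$$
We apply this to $z=V(Y')/m$ and bound the three error terms.

*The linear term.* By Eq. 10 and Lemma 5,
$$m-\mathbb EV(Y')\le C\sigma\big(\sqrt{(k+1)\ell}+\ell\big).$$
If $k<L$, the right-hand side is at most $C\sigma\Lambda$. If $k\ge L$, apply Young's inequality to $\sqrt{k\ell}=\Gamma^{2/3}(\ell^{3/2}L^{-1/2})^{1/3}$, using $\ell^{3/2}L^{-1/2}\le\Lambda$. In both cases,
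$$\mathbb E(1-z)\le\sigma(c_1\Gamma+C\Lambda)/m .$$

*The quadratic term.* Put $\eta=m^2/(d\sigma^2)$. Lemma 4 gives $m\ge q\sigma\ge d\sigma/10$, so $\eta\ge d/100$. The variable $V(Y)/m$ has mean one and is a $2/\sqrt\eta$-Lipschitz function of $N$. By Gaussian concentration [10], it deviates by more than $s$ in either given direction with probability at most $e^{-\eta s^2/8}$. Since $Q_t\le e^\ell\operatorname{law}(Y)$,
$$\mathbb E(z-1)^2\le\int_0^\infty\min\{1,2e^{\ell-\eta s/8}\}\,ds\le\frac{C(1+\ell)}\eta\le\frac{C\sigma\Lambda}m.$$

*The singular term.* Eq. 10 and Lemma 2 give $\mathbb E[m^2/V(Y)^2]\le5m^2/\sigma^2$. By Cauchy–Schwarz and concentration,
$$\mathbb E\big[z^{-1}\mathbf 1\{z<1/2\}\big]\le e^{\ell-\eta/64}\,\frac{\sqrt5\,m}\sigma=\frac\sigma m\,\sqrt5\,d\eta\,e^{\ell-\eta/64}.$$
For small $c_0$ we have $\ell\le\eta/128$. Since $d\le100\eta$, this term is at most $C\sigma/m$.

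Altogether, $\mathbb E[1/V(Y')]\le(m+\delta)/m^2$ with $\delta=\sigma(c_1\Gamma+C_1\Lambda)$ for an absolute constant $C_1$. Put $\beta=C_1\Lambda/q$, which is at most $1/2$ for small $c_0$. Lemma 4 and Eq. 3 give
$$m-\delta\ge(1-\beta^2)V_0(x)+G(x)\ge(1-\beta^2)V(x)>0 .$$
As $(m+\delta)/m^2\le1/(m-\delta)$, we obtain $\mathbb E[V(x)/V(Y')]\le1+2\beta^2$. □

**PROPOSITION 5.** *If $L\le c_0d/16$, then for both selection schemes, all $x\ne0$ and all $\sigma>0$,*
$$\mathbb E\,\frac{V(x)}{V(X')}\le1+C\,\frac{L^2}{d^2}.$$

PROOF: Lemma 6 applies whenever $\ell(t)\le\ell_0:=\sqrt{c_0dL}-L$, and
$$\ell_0\ge\tfrac34\sqrt{c_0dL}\ge3L .$$
By Eq. 5, $\nu\{\ell>L+s\}\le e^{-s}$ for $s\ge0$. Hence $\int\Lambda^2d\nu\le CL^2$. These thresholds and the atom at $x$ contribute at most $1+CL^2/d^2$.

For any threshold, Cauchy–Schwarz, Eq. 10 and Lemma 2 give
$$\int\frac{V(x)}{V(y)}\,Q_t(dy)\le e^{\ell/2}\Big(\mathbb E\,\frac{V(x)^2}{V(Y)^2}\Big)^{1/2}\le2d\,e^{\ell/2}.$$
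By Eq. 5 again, the thresholds with $\ell>\ell_0$ contribute at most
$$2d\lambda e^{-\ell_0/2}\le2d\,e^{-\ell_0/6}\le2d\,e^{-\sqrt{c_0d}/8}\le C/d^2.$$
This proves the claim. □

**THEOREM 2.** *Consider the maximum norm in dimension $d\ge3$ with isotropic Gaussian mutations.*

1. *For the $(1,\lambda)$-ES with $\lambda\ge2$ and the $(1+\lambda)$-ES with $\lambda\ge1$, we have $R_{\rm as}\le CL^2/d^2$.*
2. *For the $(1,\lambda)$-ES with $2\le\lambda\le e^d$, we have $R_{\rm mean}\ge cL^2/d^2$.*

PROOF: If $L\le c_0d/16$, the first part follows from Proposition 5 and Lemma 1. Otherwise Proposition 2 gives $R_{\rm as}\le3L/d\le CL^2/d^2$. The second part is Proposition 4, since $A\ge L/32$. □

The bound also holds in finite time. Suppose $L\le c_0d/16$ and $X_0=(1,\dots,1)$, so that $V(X_0)\ge d/5$. Proposition 5 and the maximal inequality for positive supermartingales give, for every rule,
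$$\mathbb P\Big(\min_{j\le n}\|X_j\|_\infty\le\varepsilon\Big)\le10\,\varepsilon\,\exp(CnL^2/d^2).$$

## 5. FIXED COVARIANCE MATRICES

On a Mahalanobis norm, a suitable covariance matrix restores the rate of the sphere. On the maximum norm no fixed matrix does. Correlations destroy the product structure used above, so we use Nazarov's bound instead [9]:

> For an intersection $K$ of $j$ half-spaces, $\int_{\partial K}\phi_d\le\sqrt{2\ln j}+2$, where $\phi_d$ is the standard Gaussian density on $\mathbb R^d$.

**LEMMA 7.** *Let $K$ be a bounded polytope with at most $2d$ facets. Let $\Psi$ be bounded and Lipschitz, and suppose that it is $\alpha$-Lipschitz along every facet normal of $K$. Then*
$$\Big|\int_K\big(\Psi-\mathbb E\Psi(N)\big)\phi_d\Big|\le\alpha\big(\sqrt{2\ln(2d)}+2\big).$$

PROOF: By mollification, assume that $\Psi$ is smooth with bounded derivatives. Let $(U_s)$ be the Ornstein–Uhlenbeck semigroup and put $\psi=\int_0^\infty(U_s\Psi-\mathbb E\Psi(N))\,ds$. Then
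$$-\operatorname{div}(\phi_d\nabla\psi)=\big(\Psi-\mathbb E\Psi(N)\big)\phi_d,\qquad\nabla\psi=\int_0^\infty e^{-s}U_s\nabla\Psi\,ds .$$
The derivative of $\psi$ along each unit facet normal is thus at most $\alpha$ in modulus. Apply the divergence theorem and Nazarov's bound. □

**THEOREM 3.** *For each $\lambda\ge2$ there is a constant $C_\lambda$ such that, for all $d\ge3$ and every fixed positive definite covariance matrix, the $(1,\lambda)$-ES on the maximum norm satisfies*
$$R_{\rm as}\le C_\lambda\frac{\ln d}{d^2}.$$

PROOF: By Proposition 2 we may assume that $d$ is large in terms of $\lambda$. After a linear change of variables, the mutations are isotropic and $\|y\|=\max_i|\langle a_i,y\rangle|$ for a basis $a_1,\dots,a_d$.

*The potential.* Put $b=4+\lceil16\ln(4\lambda)\rceil$ and choose $q=\lfloor d/b\rfloor$ disjoint blocks $B$ of $b$ indices. Let $P_B$ be the orthogonal projection onto $\{a_j:j\notin B\}^\perp$. It has rank $b$, and $P_Ba_i=0$ unless $i\in B$. Define the seminorm
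$$\widetilde V(y)=\sum_B|P_By|.$$

Fix $x$ with $\widetilde V(x)>0$ and $\sigma>0$. Put $r_B^2=|P_Bx|^2+(b-4)\sigma^2$ and $r=\sum_Br_B$. By Eq. 3,
$$\frac{r^2}{\widetilde V(y)}\le\sum_B\psi_B(y)+\sum_B\chi_B(y),\tag{12}$$
where
$$\psi_B(y)=\frac{r_B^2}{\max\{|P_By|,r_B/2\}},\qquad\chi_B(y)=\frac{r_B^2}{|P_By|}\mathbf 1\{|P_By|<r_B/2\}.$$

*The regular part.* Lemma 2 gives $\mathbb E\psi_B(Y)\le r_B$. Each $\psi_B$ is a $4$-Lipschitz function of $P_By$, and at most one of them changes along the direction $a_i$. Thus $\Psi(v)=\sum_B\psi_B(x+\sigma v)$ is $4\sigma$-Lipschitz along every $a_i$.

Apply Lemma 7 to the polytopes $\{v:\|x+\sigma v\|\le t\}$, divide by $F(t)$, and integrate with respect to $\nu$. By Eq. 5,
$$\sum_B\mathbb E\psi_B(X')\le r+\sigma\Pi,\qquad\Pi=4\lambda\big(\sqrt{2\ln(2d)}+2\big).$$

*The singular part.* Put $s=r_B^2/\sigma^2\ge b-4$. Since $\mathbb E|P_BY|\ge r_B$, concentration gives $\mathbb P(|P_BY|<r_B/2)\le e^{-s/8}$. The law of $X'$ is at most $\lambda\operatorname{law}(Y)$. By Cauchy–Schwarz and Lemma 2,
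$$\mathbb E\chi_B(X')\le\lambda r_Be^{-s/16}=\frac{\sigma^2}{r_B}\,\lambda se^{-s/16}\le\frac{(b-4)\sigma^2}{4r_B}\le\frac{r_B-|P_Bx|}2.$$
Here we used the choice of $b$ and the fact that $se^{-s/16}$ decreases for $s\ge16$.

*Conclusion.* Eq. 12 now gives
$$\mathbb E\,\frac1{\widetilde V(X')}\le\frac{r+\delta}{r^2},\qquad\delta=\frac{r-\widetilde V(x)}2+\sigma\Pi .$$
Put $\beta=2\Pi/q$, which is at most $1/2$ for large $d$. Eq. 3 yields $r\ge(1-\beta^2)\widetilde V(x)+2\sigma\Pi$. Hence $r-\delta\ge(1-\beta^2)\widetilde V(x)$, and
$$\mathbb E\,\frac{\widetilde V(x)}{\widetilde V(X')}\le1+2\beta^2 .$$
Lemma 1 gives $R_{\rm as}\le2\beta^2\le C_\lambda\ln d/d^2$. □

**COROLLARY 1.** *Fix $\lambda\ge2$. There are constants $c_\lambda,C_\lambda>0$ such that for all $d\ge3$ the $(1,\lambda)$-ES satisfies*
$$\frac{c_\lambda}{d^2}\le\inf_{\|\cdot\|}\sup_\Sigma R_{\rm mean}\le\inf_{\|\cdot\|}\sup_\Sigma R_{\rm as}\le C_\lambda\frac{\ln d}{d^2},$$
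*where the infimum is over all norms on $\mathbb R^d$ and the supremum is over all fixed covariance matrices.*

PROOF: By John's theorem [8], every norm satisfies $\|y\|\le|y|\le\sqrt d\,\|y\|$ after a linear change of variables. Theorem 1 gives the lower bound and Theorem 3 the upper bound. □

## 6. PRACTICAL RELEVANCE

Slow linear convergence is often attributed to a poor step-size rule or to ill-conditioning. The maximum norm shows a third cause. Theorem 2 covers every rule that sets one common step-size per generation, including success-based rules and cumulative step-size adaptation [15]. Theorem 3 shows that, for the $(1,\lambda)$-ES with fixed $\lambda$, even the best fixed metric recovers at most a logarithmic factor.

The slowdown does not come from a lack of information. Suppose that the optimum of a shifted maximum norm lies in a cube with center $z$ and half-width $r$. Comparing the two points $z\pm2re_i$ reveals on which side of $z_i$ its $i$-th coordinate lies. Thus $2d$ evaluations halve the cube. Arguments that only count comparisons, such as those of [17], cannot yield our bounds.

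The results have limits. The rules in Theorem 1 and Proposition 4 use the value $\|X_n\|$, and we do not prove that a comparison-based rule attains the same rates. We do not treat recombination or covariance matrices that keep changing. Some restriction on the latter is necessary, because suitably chosen non-isotropic mutations can give dimension-independent rates [3].

## 7. SUMMARY AND CONCLUSION

The classical progress parabola survives on every norm as an inequality, multiplied by $\|x\|^2/|x|^2$ (Theorem 1). With a suitable fixed covariance matrix this factor is at least $1/d$, and for fixed $\lambda$ the maximum norm shows that the resulting loss is real. For isotropic mutations, $d\ge3$ and $2\le\lambda\le e^d$, the optimal rates of the $(1,\lambda)$-ES have the orders
$$\frac{\ln\lambda}d\ \text{ on the sphere},\qquad\Big(\frac{\ln\lambda}d\Big)^2\ \text{ on the maximum norm}.$$

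Three remarks close the paper.

- In this range, convergence in mean and almost sure convergence have the same optimal order on the maximum norm. A scale-invariant rule attains it.
- We do not know whether the factor $\ln d$ in Theorem 3 is needed. Theorem 2 removes it for isotropic mutations.
- For $2\le\lambda\le e^d$, Theorem 1 guarantees the order $\ln\lambda/d^2$ on every norm with a suitable covariance matrix. Whether $(\ln\lambda/d)^2$ can always be reached remains open.

## 8. REFERENCES

[1] Y. Akimoto, A. Auger, T. Glasmachers, and D. Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM Journal on Optimization*, 32(2), 2022.

[2] A. Auger and N. Hansen. Reconsidering the progress rate theory for evolution strategies in finite dimensions. In *Proceedings of GECCO*, 2006.

[3] A. Auger, C. Le Bris, and M. Schoenauer. Dimension-independent convergence rate for non-isotropic $(1,\lambda)$-ES. In *Proceedings of GECCO*, pages 512–524, 2003.

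[4] A. D. Banner, R. Fernholz, and I. Karatzas. Atlas models of equity markets. *Annals of Applied Probability*, 15(4), 2005.

[5] H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.

[6] J. Jägersküpper. How the (1+1) ES using isotropic mutations minimizes positive definite quadratic forms. *Theoretical Computer Science*, 361(1), 2006.

[7] J. Jägersküpper. Lower bounds for randomized direct search with isotropic sampling. *Operations Research Letters*, 36(3), 2008.

[8] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*. Interscience, 1948.

[9] A. R. Klivans, R. O'Donnell, and R. A. Servedio. Learning geometric concepts via Gaussian surface area. In *Proceedings of FOCS*, 2008.

[10] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[11] L. Meunier, Y. Chevaleyre, J. Rapin, C. W. Royer, and O. Teytaud. On averaging the best samples in evolutionary computation. arXiv:2004.11685, 2020.

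[12] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-evolution strategy with success-based step-size adaptation on convex quadratic functions. arXiv:2103.01578, 2021.

[13] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. arXiv:2209.12467, 2022.

[14] P. Neal, G. Roberts, and W. K. Yuen. Optimal scaling of random walk Metropolis algorithms with discontinuous target densities. *Annals of Applied Probability*, 22(5), 2012.

[15] N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 9(2):159–195, 2001.

[16] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6(3), 1996.

[17] O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. In *Proceedings of PPSN IX*, 2006.
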